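# Bayesian Gradient Aggregation Is Asymptotically Optimal for Wireless Federated Learning with Independent Gaussian Random Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian federated learning, a server estimates the local gradients from noisy uplink signals under a Gaussian prior. We ask whether this is optimal for learning, when the devices could compute and send anything else. We answer the question for local losses that are independent isotropic Gaussian random polynomials on the unit ball, which are non-convex in general. Each of $K$ devices has its own binary-input Gaussian uplink with $O(M)$ uses per round, where $M$ is the model size, and the downlink is error-free. For a fixed number $T$ of rounds and $M\to\infty$, we determine the least expected training loss over all protocols, with unlimited computation. The formula is exact up to $O(T/\sqrt K)$ for devices of comparable weight, and a sequential Bayesian gradient aggregator attains it. With $M$ uses per round, a variant sending uncoded signs attains at least $\sqrt{2/\pi}$ of its loss reduction. When the losses have no linear term, the formula tends with $T$ to the algorithmic threshold of spherical spin glasses. If they also have quadratic and cubic terms, we find the exact $1/T$ coefficient of this convergence.

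## I. Introduction

Federated learning minimizes a sum of losses held by separate devices [2]. In a wireless network, each device reaches the server through a noisy uplink of its own quality. A designer must decide what the devices compute, what they transmit, and how the server uses what it receives.

Lee, Park, Hong, Eldar, and Lee [1] treated the last decision as Bayesian estimation. Their devices send gradient signs, and their server computes a posterior mean under a Gaussian prior. Their scalable algorithm, SBFL, takes this prior to be independent across devices. The posterior mean minimizes the gradient error in one round, but the goal of training is a small final loss. A device could instead take local steps, send curvature information, or search its whole loss landscape. It is therefore natural to ask for the best loss that any protocol can reach over given links, and whether Bayesian gradient aggregation reaches it.

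Existing converses address parts of this question. The round lower bounds of [3], [4] restrict the directions in which iterates can move. The bounds for one-shot non-convex learning [5] and distributed tensor estimation [6] allow general messages but give orders of magnitude. Sharp rate results are known for quantized gradient methods with one worker and a strongly convex loss [7]. Distributed source coding has been applied to the aggregation step in [8].

A separate literature studies the centralized optimization of Gaussian random polynomials, known as spherical spin glasses. Efficient algorithms reach an explicit threshold [9], [10]. Huang and Sellke [11] showed, for even models, that algorithms Lipschitz in the coefficients cannot pass it. Bayesian descent on random functions appears in [12], and exact limits for first-order estimation methods appear in [13]. These results do not cover arbitrary encoders, which may be discontinuous and run in exponential time.

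We put the Gaussian prior on the loss functions themselves, independently across devices. With $K$ and $T$ fixed and $M\to\infty$, our contributions are as follows.

- We give a sequential Bayesian algorithm and compute its limiting loss over heterogeneous links (Proposition 1).
- Our main result is that no protocol with the same uplinks improves on the coded version of this algorithm by more than $cT\nu_{\max}$ (Theorem 1). Here $\nu_{\max}$ is the largest device weight, equal to $K^{-1/2}$ for equal weights. We know of no earlier asymptotically exact trade-off among rounds, link capacities, and non-convex loss that covers all protocols.
- With one channel use per coordinate, the sign quantizer and hyperbolic tangent aggregator of [1], used inside our algorithm, retain at least $\sqrt{2/\pi}$ of the coded loss reduction (Corollary 1).
- For losses without a linear term and fixed links of positive capacity, our formula tends to the spin glass threshold. When quadratic and cubic terms are present, the links enter the leading convergence term only through a harmonic mean (Theorem 2).

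The algorithm combines known ideas: differential quantization [7], [14], random rotation [15], and orthogonal steps [9], [10]. The converse borrows a change of measure from strong converse proofs [16], decorrelation by side information [17], and the entropy-power recursion of sequential Gaussian source coding [18]. Its new part is a reduction of an arbitrary protocol to the sequential coding of gradients.

Section II gives the model, Section III the algorithm, and Section IV the performance analysis. Section V concludes. All proofs are in the appendix.

## II. Wireless Federated Learning with Gaussian Random Losses

**Prior on the local losses:** Fix a nonzero polynomial $\xi(q)=\sum_{p=1}^{P}\gamma_p^2q^p$ with $\gamma_p\ge0$. Fix weights $\nu_k>0$ with $\sum_{k=1}^K\nu_k^2=1$, and let $\nu_{\max}=\max_k\nu_k$. For $w$ in the unit ball of $\mathbb R^M$, put
$$\phi(w)=(\gamma_pw^{\otimes p})_{p\le P},\qquad H_G(w)=\langle G,\phi(w)\rangle .$$
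Let $\Gamma=\mathcal N(0,I/M)$ on the space of coefficient arrays $G=(G^{(p)})_{p\le P}$. Device $k$ holds $G_k\sim\Gamma$, independently of the other devices. The local and global losses are
$$f_k=\nu_kH_{G_k},\qquad F=\sum_{k=1}^K f_k .$$
Any fixed model has loss $O(M^{-1/2})$, while the minimum of $F$ is of constant order.

The Jacobian $J$ of $\phi$ satisfies
$$\nabla H_G(w)=J(w)^\top G,\qquad J(w)^\top J(w')=\xi'(\langle w,w'\rangle)I+\xi''(\langle w,w'\rangle)\,w'w^\top. \tag{1}$$
Thus, up to a rank-one term, the gradients at a fixed point follow the independent Gaussian prior of SBFL.

**Uplink transmission:** Fix $\beta>0$ and let $n=\lfloor\beta M\rfloor$. In round $t$, device $k$ sends $x_{t,k}\in\{\pm1\}^n$, and the server receives
$$Y_{t,k}=h_{t,k}x_{t,k}+\sigma_kZ_{t,k}.$$
The $Z_{t,k}$ are independent standard Gaussian vectors. The gains $h_{t,k}$ and noise levels $\sigma_k>0$ are known and do not depend on $M$. Let $C_{t,k}$ be the capacity of this binary-input channel in nats, and define
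$$\alpha_{t,k}=1-e^{-2\beta C_{t,k}}. \tag{2}$$

**Protocols:** The downlink is error-free and unlimited. Hence $x_{t,k}$ may be any measurable function of $G_k$, all signals received in earlier rounds, and shared or private randomness. After $T$ rounds, the server outputs a point $w$ of the unit ball. Let $F_M^\star$ be the infimum of $\mathbb E F(w)$ over all protocols.

## III. Sequential Bayesian Federated Learning

### A. Algorithm

A *schedule* is a sequence $0\le q_0\le\dots\le q_T\le1$, which prescribes the squared norms of the iterates. Given link efficiencies $a_{t,k}\in[0,1]$, set $B_{0,k}=0$ and
$$R_{t,k}=\xi'(q_{t-1})-B_{t-1,k},\qquad B_{t,k}=B_{t-1,k}+a_{t,k}R_{t,k},\qquad B_t=\sum_k\nu_k^2B_{t,k}. \tag{3}$$
By induction $R_{t,k}\ge0$. It represents the gradient energy still unknown to the server, of which the link delivers a fraction $a_{t,k}$. Define
$$S(q,a)=\sum_{t=1}^T\sqrt{(q_t-q_{t-1})(B_t-B_{t-1})},\qquad E_T(a)=\max_qS(q,a). \tag{4}$$

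The algorithm starts at $w_0=\sqrt{q_0}\,u_0$, where $u_0$ is a fixed unit vector. In round $t$, let $\Pi_t$ project onto the orthogonal complement of $u_0,\dots,u_{t-1}$.

**Removal of the prior mean:** Device $k$ subtracts the server's running estimate from its gradient:
$$\bar g_{t,k}=\Pi_t\Big(\nabla H_{G_k}(w_{t-1})-\sum_{s<t}z_{s,k}\Big).$$

**Uplink transmission:** Through one of the links below, the server obtains an estimate $z_{t,k}$ of $\bar g_{t,k}$.

**Aggregation and model update:** The server computes
$$z_t=\sum_k\nu_kz_{t,k},\qquad u_t=-\frac{\Pi_tz_t}{\|\Pi_tz_t\|},\qquad w_t=w_{t-1}+\sqrt{q_t-q_{t-1}}\,u_t .$$
If $B_t=B_{t-1}$ or $\Pi_tz_t=0$, it takes $u_t$ to be a uniform unit vector in the range of $\Pi_t$.

### B. Two Links

We omit the indices $t,k$. Each transmission uses fresh shared randomness.

**Coded link:** Choose a rate $0<\rho<\beta C$ and draw $\lceil e^{\rho M}\rceil$ uniform unit vectors. The device finds the one best aligned with $\bar g$ and sends its index with a reliable channel code. The server multiplies the decoded vector by $\sqrt{aR}$, where $a=1-e^{-2\rho}$. If $C=0$, take $a=0$ and $z=0$.

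**Sign link ($\beta=1$):** Draw a Haar orthogonal matrix $O$. The device sends $\operatorname{sign}(O\bar g)$, and the server computes
$$z=\sqrt{\frac{2R}{\pi M}}\;O^\top\tanh\Big(\frac{hY}{\sigma^2}\Big).$$
This is the aggregator of [1], with its argument $2hY/\sigma^2$ corrected to $hY/\sigma^2$. With $s=h^2/\sigma^2$ and $Z\sim\mathcal N(0,1)$, the efficiency is
$$a^{\rm sign}=\frac2\pi\,\mathbb E\tanh^2(s+\sqrt s\,Z).$$

**Proposition 1.** *In the model of Section II, fix a schedule and either link. As $M\to\infty$, $F(w_T)\to-S(q,a)$ in probability and in mean.*

*Proof:* See Appendix A.

## IV. Performance Analysis

### A. Optimality among All Protocols

**Theorem 1.** *In the model of Section II, fix all parameters except $M$. There is a constant $c$, depending only on $\xi$, such that*
$$-E_T(\alpha)-cT\nu_{\max}\le\liminf_{M\to\infty}F_M^\star\le\limsup_{M\to\infty}F_M^\star\le-E_T(\alpha).$$

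*Proof:* See Appendix B.

For equal weights and $K\gg T^2$, one gradient per device per round is therefore essentially as good as unlimited local computation. The reason is that devices transmitting simultaneously cannot coordinate. A typical device moves the expected final model by only $O(K^{-1/2})$, and at that scale only its gradient matters.

**Corollary 1.** *If $\beta=1$, then $a^{\rm sign}_{t,k}\ge\frac2\pi\alpha_{t,k}$ and $E_T(a^{\rm sign})\ge\sqrt{2/\pi}\,E_T(\alpha)$.*

*Proof:* See Appendix C.

### B. Convergence Analysis

**Theorem 2.** *Suppose that $\gamma_1=0$ and that $a_{t,k}=a_k>0$ for all $t$. Put*
$$E_\infty=\int_0^1\sqrt{\xi''(q)}\,dq,\qquad \tau=\sum_k\frac{\nu_k^2}{a_k}.$$
*Then $E_T(a)\le E_\infty$, and $E_T(a)\to E_\infty$ as $T\to\infty$. If also $\gamma_2,\gamma_3>0$, then*
$$E_\infty-E_T(a)=\frac{\tau+o(1)}{4T}\left(\int_0^1\frac{\xi'''(q)^{1/2}}{\xi''(q)^{1/4}}\,dq\right)^2. \tag{5}$$

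*Proof:* See Appendix D.

The value $E_T$ depends on the devices only through the $\nu_k^2$-weighted distribution of their efficiencies. Hold this distribution fixed, and let $M\to\infty$ and then $\nu_{\max}\to0$. By Theorem 1, (5) with $a=\alpha$ is then the optimal convergence law over all protocols. To first order, the links multiply the required number of rounds by $\tau$. For $\beta=1$, uncoded signs cost a further factor of at most $\pi/2$.

### C. Special Cases and Limitations

**Quadratic losses:** For $\xi(q)=q^2$ and $a\equiv1$, (4) is an eigenvalue problem for a path. It gives $E_T=\sqrt2\cos(\pi/(T+2))$.

**The spin glass threshold:** $E_\infty$ is the threshold of [9]–[11]. For $\xi(q)=q^p$ with $p\ge3$, it equals $2\sqrt{(p-1)/p}$, and the limiting minimum of $F$ is strictly below $-E_\infty$ [19]. When $T\nu_{\max}$ is small, no protocol closes this gap. This conclusion needs no computational or stability assumption.

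**Limitations:** Some error term in Theorem 1 is necessary, since a single device with large $\beta$ can send a near-minimizer. The converse is informative only when $T\nu_{\max}$ is small. It does not cover a shared unknown component in the losses, and so does not cover the correlated priors also considered in [1].

## V. Conclusion

For independent Gaussian random polynomial losses, large models, and many devices of small weight, we determined the best loss reachable in a fixed number of rounds over heterogeneous orthogonal links. Sequential Bayesian gradient aggregation with coded links attains it. Correlated losses and over-the-air aggregation remain open.

## Appendix

Throughout, $c$ denotes constants depending only on $\xi$. Terms $o(\cdot)$ and $O(\cdot)$ may depend on all fixed parameters. Unmarked norms are Euclidean or Frobenius. We use Talagrand's inequality [20], which holds in every dimension:
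$$W_2^2(\mu,\Gamma)\le\tfrac2M D(\mu\|\Gamma). \tag{6}$$

Let
$$L(G)=\sum_pp^2\gamma_p\max_{\|b_1\|,\dots,\|b_p\|\le1}\langle G^{(p)},b_1\otimes\dots\otimes b_p\rangle .$$
This seminorm bounds $|H_G|$, $\|\nabla H_G\|$, and $\|\nabla^2H_G\|_{\rm op}$ on the unit ball. It is $c$-Lipschitz, and a standard net argument gives $\mathbb E_\Gamma L\le c$. By Gaussian concentration and (6),
$$\mathbb E_\mu(L-c)_+^2=o(1)\quad\text{whenever } D(\mu\|\Gamma)=o(M). \tag{7}$$

### A. Proof of Proposition 1

All limits are in probability.

**The links.** Suppose that $\|\bar g\|^2\to R$. Then both links satisfy
$$\langle z,\bar g\rangle\to aR,\qquad\|z\|^2\to aR. \tag{8}$$
For the coded link, a spherical cap of cosine $y\in(0,1)$ has measure $(1-y^2)^{M/2}e^{o(M)}$. The best cosine therefore tends to $\sqrt a$. For the sign link, $O\bar g$ is uniform on a sphere. Then (8) follows from the law of large numbers and the identity $\mathbb E\tanh(s+\sqrt sZ)=\mathbb E\tanh^2(s+\sqrt sZ)$.

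Given the losses and the past, the link outputs are independent. Each has a law invariant under rotations that fix its input. Consequently,
$$\langle z-a\bar g,b\rangle\to0 \tag{9}$$
for every $b$ that is bounded in probability and conditionally independent of $z$.

**Fresh coefficients.** Consider tensor products whose factors lie in $\operatorname{span}(u_0,\dots,u_t)$ or in its orthogonal complement. Let $\mathcal T_t$ be spanned by those with at most one factor in the complement. The run up to the choice of $u_{t+1}$ uses only the projections of the $G_k$ onto $\mathcal T_t$. By successive Gaussian conditioning, their components orthogonal to $\mathcal T_t$ remain independent and keep their prior laws.

Put $v=w_{t+1}-w_t$. The vector $\phi(w_{t+1})-\phi(w_t)-J(w_t)v$ is bounded and orthogonal to $\mathcal T_t$. Hence
$$F(w_{t+1})-F(w_t)-\langle\nabla F(w_t),v\rangle\to0. \tag{10}$$
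The columns of $(J(w_{t+1})-J(w_t))\Pi_{t+2}$ are also orthogonal to $\mathcal T_t$. By (1), the vectors
$$\Pi_{t+2}\big(\nabla H_{G_k}(w_{t+1})-\nabla H_{G_k}(w_t)\big) \tag{11}$$
are conditionally independent centered Gaussians with covariance $(\xi'(q_{t+1})-\xi'(q_t))\Pi_{t+2}/M$.

**Induction.** We claim that $\langle\bar g_{t,k},\bar g_{t,l}\rangle\to R_{t,k}\mathbf 1\{k=l\}$. For $t=1$, this follows from (1). Assume it for $t$.

By (8) and (9), $\|\Pi_tz_t\|^2\to B_t-B_{t-1}$. The errors $\bar g_{t,k}-z_{t,k}$ have squared norms tending to $(1-a_{t,k})R_{t,k}$. They are asymptotically orthogonal to each other, to all $z_{t,l}$, and to $u_0,\dots,u_t$. Now $\bar g_{t+1,k}$ equals $\Pi_{t+1}(\bar g_{t,k}-z_{t,k})$ plus a Gaussian of the form (11). This proves the claim for $t+1$, because
$$R_{t+1,k}=(1-a_{t,k})R_{t,k}+\xi'(q_t)-\xi'(q_{t-1}).$$

Since $\Pi_tz_s=0$ for $s<t$, we have
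$$\langle\nabla F(w_{t-1}),u_t\rangle=\Big\langle\sum_k\nu_k\bar g_{t,k},u_t\Big\rangle\to-\sqrt{B_t-B_{t-1}}.$$
Sum (10) and use $F(w_0)\to0$. Convergence in mean follows from (7). ∎

### B. Proof of Theorem 1

The upper bound follows from Proposition 1 by letting each rate increase to $\beta C_{t,k}$, since $E_T$ is continuous.

For the lower bound, take any sequence of protocols. Some fixed value of the random seeds does at least as well as their average, so we may assume that the protocols are deterministic.

Let $\mathsf P$ be the law of $\Omega=((G_k)_k,(Y_{t,k})_{t,k})$. Write $Y_t=(Y_{t,k})_k$, and write $Y_{t,-k}$ for the same list without device $k$. Put
$$\mathcal F_t=\sigma(Y_1,\dots,Y_t),\qquad\mathcal F_{t,k}=\sigma(\mathcal F_{t-1},Y_{t,k}).$$
Let $\mathfrak A$ be the finite family of these $\sigma$-fields, including the trivial field $\mathcal F_0$.

#### Step 1: Information bounds under a change of measure

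Let $\mathsf P_0$ be the law of $\Omega$ when every channel input is an independent uniform sign. Then $d\mathsf P/d\mathsf P_0\le2^{nKT}$. For every law $\mathsf Q$ and every $\mathcal A\in\mathfrak A$, the chain rule gives
$$\mathbb E_{\mathsf Q}D(\mathsf Q_{G_k|\mathcal A}\|\Gamma)\le D(\mathsf Q\|\mathsf P)+nKT\ln2. \tag{12}$$

The density of $\mathsf P$ is a product over devices, with factor $k$ depending only on $G_k$ and the received signals. Under $\mathsf P$, the pairs $(G_k,Y_{t,k})$ are therefore independent given $\mathcal F_{t-1}$. Mutual information is at most the divergence from any product law, so
$$I_{\mathsf Q}(G_k,Y_{t,k};Y_{t,-k}\mid\mathcal F_{t-1})\le D(\mathsf Q\|\mathsf P). \tag{13}$$

If $D(\mathsf Q\|\mathsf P)=o(M)$, we also have
$$I_{\mathsf Q}(G_k;Y_t\mid\mathcal F_{t-1})\le\beta MC_{t,k}+o(M). \tag{14}$$
To see this, consider the information density of link $(t,k)$,
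$$\iota=\sum_{j=1}^n\ln\frac{2}{1+\exp(-2hx_jY_j/\sigma^2)}.$$
Comparison with the output law under uniform inputs gives
$$I_{\mathsf Q}(G_k;Y_{t,k}\mid\mathcal F_{t-1})\le D(\mathsf Q\|\mathsf P)+\mathbb E_{\mathsf Q}\iota .$$
Under $\mathsf P$, $\iota$ has mean $nC_{t,k}$ and is an $O(\sqrt n)$-Lipschitz function of the standard Gaussian vector $(x_jZ_j)_j$. Talagrand's inequality gives $\mathbb E_{\mathsf Q}\iota\le nC_{t,k}+o(M)$. The contribution of $Y_{t,-k}$ to (14) is bounded by (13).

#### Step 2: Choosing a regular measure

We choose $\mathsf Q$ so that a small amount of extra information cannot move the relevant conditional means.

**Lemma 1.** *For large $M$ there are $\ell\in[M^{1/2},M^{3/4}]$ and a law $\mathsf Q$ such that $D(\mathsf Q\|\mathsf P)=o(\ell)$ and $\mathbb E_{\mathsf Q}F(w)\le\mathbb E_{\mathsf P}F(w)+1/M$. Under $\mathsf Q$, the following hold for each $\mathcal A\in\mathfrak A$.*

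*(a) For $X\in\{w,G_1,\dots,G_K\}$ and any jointly distributed random vector $V$,*
$$\mathbb E\big\|\mathbb E[X|\mathcal A,V]-\mathbb E[X|\mathcal A]\big\|^2\le I(X;V\mid\mathcal A)/\ell+1/M .$$

*(b) $\operatorname{Var}\big(\|\mathbb E[w|\mathcal A]\|^2\big)=o(1)$.*

*Proof:* Let $\mathcal E=\{F(w)\le\mathbb E_{\mathsf P}F(w)+1/M\}$. Since $\mathbb E_{\mathsf P}F(w)^2=O(1)$, Cauchy–Schwarz gives $1/\mathsf P(\mathcal E)=O(M^2)$. For laws $\mathsf Q$ on $\mathcal E$ with finite divergence from $\mathsf P$, define
$$s_{\mathsf Q}(X,\mathcal A)=\mathbb E_{\mathsf Q}\big\|\mathbb E_{\mathsf Q}[X|\mathcal A]\big\|^2,\qquad\Psi(\mathsf Q)=\sum_{X,\mathcal A}s_{\mathsf Q}(X,\mathcal A)+\sum_{\mathcal A}s_{\mathsf Q}(w,\mathcal A)^2,$$
$$\Upsilon(\ell)=\sup_{\mathsf Q}\big\{\Psi(\mathsf Q)-D(\mathsf Q\|\mathsf P)/\ell\big\}.$$

By (6) and (12), $\Psi(\mathsf Q)=O(1+D(\mathsf Q\|\mathsf P)/M)$. The law $\mathsf P(\cdot|\mathcal E)$ has divergence $O(\ln M)$. Thus $\Upsilon$ is nondecreasing and $O(1)$ on $[M^{1/2},M^{3/4}]$. By pigeonhole, some $\ell$ in this range has $\Upsilon(2\ell)-\Upsilon(\ell)=O(1/\ln M)$. Choose $\mathsf Q$ within $1/M$ of the supremum at this $\ell$. Then
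$$\frac{D(\mathsf Q\|\mathsf P)}{2\ell}\le\Upsilon(2\ell)-\Upsilon(\ell)+\frac1M=o(1).$$

Let $U$ be jointly distributed with $\Omega\sim\mathsf Q$, with $I(U;\Omega)<\infty$. The conditional laws $\mathsf Q_U$ are carried by $\mathcal E$, and $\mathbb E D(\mathsf Q_U\|\mathsf P)=D(\mathsf Q\|\mathsf P)+I(U;\Omega)$. Near-optimality of $\mathsf Q$ gives
$$\mathbb E\Psi(\mathsf Q_U)-\Psi(\mathsf Q)\le I(U;\Omega)/\ell+1/M. \tag{15}$$
Every term of $\Psi$ contributes nonnegatively to the left side. The term $s(X,\mathcal A)$ contributes $\mathbb E\|\mathbb E[X|\mathcal A,U]-\mathbb E[X|\mathcal A]\|^2$. The term $s(w,\mathcal A)^2$ contributes at least $\operatorname{Var}s_{\mathsf Q_U}(w,\mathcal A)$.

For (b), let $U$ be $\|\mathbb E[w|\mathcal A]\|^2$ rounded to a multiple of $1/M$. This variable is $\mathcal A$-measurable, so $s_{\mathsf Q_U}(w,\mathcal A)$ is within $1/M$ of $\|\mathbb E[w|\mathcal A]\|^2$. Apply (15) with $I(U;\Omega)\le\ln(M+1)$.

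Statement (a) depends only on the joint law of $X$, $\mathcal A$, and $V$. We may therefore take $V$ independent of $\Omega$ given $(X,\mathcal A)$. Encode $V$ as a real number, and let $U$ be its randomized probability integral transform conditional on $\mathcal A$. Then $U$ is independent of $\mathcal A$, $V$ is determined by $(\mathcal A,U)$, and $U$ is independent of $\Omega$ given $(\mathcal A,V)$. It follows that $I(U;\Omega)=I(X;V|\mathcal A)$ and $\mathbb E[X|\mathcal A,U]=\mathbb E[X|\mathcal A,V]$. Apply (15). ∎

From now on, all expectations and information quantities refer to $\mathsf Q$.

**Lemma 2.** *Let $\mathcal A\subset\mathcal B$ belong to $\mathfrak A$, and put $u=\mathbb E[w|\mathcal B]-\mathbb E[w|\mathcal A]$. If $I(\mathcal B;V|\mathcal A)=o(\ell)$, then*
$$\mathbb E\big\|\mathbb E[u|\mathcal A,V]\big\|^2=o(1),\qquad\mathbb E\big\|\mathbb E[uu^\top|\mathcal A,V]\big\|^2=o(1).$$

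*Proof:* Draw $w'$ from the law of $w$ given $\mathcal B$, conditionally independently of $V$. Then $(w',\mathcal A)$ has the law of $(w,\mathcal A)$, and $I(w';V|\mathcal A)=o(\ell)$. Also,
$$\mathbb E[w'|\mathcal A,V]-\mathbb E[w'|\mathcal A]=\mathbb E[u|\mathcal A,V].$$
Lemma 1(a) gives the first claim.

Now append $u+Z$ to $V$, where $Z\sim\mathcal N(0,I)$ is independent. This adds at most $\mathbb E\|u\|^2/2\le2$ nats, so the first claim still applies. Let $\Sigma=\operatorname{Cov}(u|\mathcal A,V)\preceq4I$. Given $(\mathcal A,V)$, the best linear estimate of $u$ from $u+Z$ explains variance
$$\operatorname{tr}\big(\Sigma^2(I+\Sigma)^{-1}\big)\ge\|\Sigma\|^2/5.$$
The conditional mean explains at least as much. Hence $\mathbb E\|\Sigma\|^2=o(1)$, which together with the first claim proves the second. ∎

Define
$$m_t=\mathbb E[w|\mathcal F_t],\quad m_{t,k}=\mathbb E[w|\mathcal F_{t,k}],\quad v_{t,k}=m_{t,k}-m_{t-1},$$
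$$q_t=\mathbb E\|m_t\|^2,\qquad r_{t,k}=\mathbb E\|v_{t,k}\|^2 .$$
The $q_t$ form a schedule. We need three consequences of the lemmas.

First, for each $\mathcal A\in\mathfrak A$ and $m=\mathbb E[w|\mathcal A]$,
$$\mathbb E\big\|\mathbb E[\phi(w)|\mathcal A]-\phi(m)\big\|^2=o(1). \tag{16}$$
Indeed, for a conditionally independent copy $w'$ of $w$, the left side is
$$\mathbb E\big[\xi(\langle w,w'\rangle)-2\xi(\langle w,m\rangle)+\xi(\|m\|^2)\big].$$
Lemma 2 with $\mathcal B=\mathcal F_T$ and constant $V$ shows that $\langle w-m,w'-m\rangle$ and $\langle w-m,m\rangle$ vanish in $L^2$. This proves (16).

Second, Lemma 1(b) and Lemma 2 with constant $V$ give, up to errors vanishing in $L^2$,
$$\|m_t\|^2=q_t,\qquad\langle m_t,m_{t,k}\rangle=\|m_{t,k}\|^2=q_{t-1}+r_{t,k}. \tag{17}$$

Third, for $l\ne k$, (13) lets us apply Lemma 2 with $\mathcal A=\mathcal F_{t-1}$, $\mathcal B=\mathcal F_{t,k}$, and $V=Y_{t,l}$. This gives $\mathbb E\langle v_{t,k},v_{t,l}\rangle=o(1)$. Expanding $\mathbb E\|m_t-m_{t-1}-\sum_kv_{t,k}\|^2\ge0$ yields
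$$\sum_kr_{t,k}\le q_t-q_{t-1}+o(1). \tag{18}$$

#### Step 3: Reduction to gradients

Fix $k$, and let $g_t=\nabla H_{G_k}(m_{t-1})$. The protocol need not ever compute this gradient. We show that
$$\Big|\mathbb E H_{G_k}(w)-\sum_t\mathbb E\langle g_t,v_{t,k}\rangle\Big|\le c\sum_tr_{t,k}+o(1). \tag{19}$$

Put $\Delta_t=\mathbb E[G_k|\mathcal F_{t,k}]-\mathbb E[G_k|\mathcal F_{t-1}]$. By (6) and (12), $\mathbb E\|\Delta_t\|^2=O(1)$. By (13) and Lemma 1(a), $\mathbb E[G_k|\mathcal F_t]-\mathbb E[G_k|\mathcal F_{t,k}]$ vanishes in $L^2$. Also $\|\mathbb E G_k\|=o(1)$ by (6). Since $w$ is $\mathcal F_T$-measurable,
$$\mathbb E H_{G_k}(w)=\sum_t\mathbb E\langle\Delta_t,\phi(w)\rangle+o(1)=\sum_t\mathbb E\langle\Delta_t,\phi(m_{t,k})-\phi(m_{t-1})\rangle+o(1).$$
The second equality uses (16) and $\mathbb E[\Delta_t|\mathcal F_{t-1}]=0$.

Expand $H_{\Delta_t}$ about $m_{t-1}$. The linear term has mean $\mathbb E\langle g_t,v_{t,k}\rangle$, because $v_{t,k}$ is $\mathcal F_{t,k}$-measurable and centered given $\mathcal F_{t-1}$. The remainder is at most $L(\Delta_t)\|v_{t,k}\|^2/2$ in absolute value. By convexity of $L$ and (7), this has mean at most $cr_{t,k}+o(1)$. This proves (19).

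#### Step 4: The gradients are close to a Gaussian random walk

Set $g_0=0$, $d_1=\xi'(q_0)$, and $d_{t+1}=\xi'(q_t)-\xi'(q_{t-1})$ for $t\ge1$.

**Lemma 3.** *On an extended probability space there are vectors $\tilde g_t=\zeta_1+\dots+\zeta_t$ with the following properties.*

*(a) $\zeta_t\sim\mathcal N(0,d_tI/M)$ is independent of $(\mathcal F_{t-1},\zeta_1,\dots,\zeta_{t-1})$.*

*(b) $\tilde g_t$ is determined by $G_k$, $\mathcal F_{t-1}$, and independent randomness.*

*(c) $(\mathbb E\|g_t-\tilde g_t\|^2)^{1/2}\le c\sum_{s<t}\sqrt{r_{s,k}}+o(1)$.*

*Proof:* Let $\mathcal H_t=\sigma(\mathcal F_t,g_1,\dots,g_t)$ and $r_{0,k}=0$. It suffices to prove, for $0\le t<T$, that
$$\mathbb E\,W_2^2\big(\operatorname{law}(g_{t+1}-g_t\mid\mathcal H_t),\ \mathcal N(0,d_{t+1}I/M)\big)\le cr_{t,k}+o(1). \tag{20}$$
Drawing each $\zeta_{t+1}$ from the conditional optimal coupling, with fresh randomness, then gives (a)–(c). For $t=0$, (20) follows from (1) and (6), since $m_0$ is deterministic.

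Let $t\ge1$ and $\mathcal G=\sigma(\mathcal F_{t,k},g_1,\dots,g_t)$. Let $\Pi$ project onto the span of the columns of $J(m_0),\dots,J(m_{t-1})$. Its rank is at most $TM$. Given $\mathcal F_{t,k}$, observing $g_1,\dots,g_t$ is the same as observing $\Pi G_k$.

By (12) and the chain rule, the law of $(I-\Pi)G_k$ given $\mathcal G$ has expected divergence $O(M)$ from the corresponding projection of $\Gamma$. By (6) and (12), $\mathbb E\|\Pi G_k\|^2=O(1)$. Couple the first component to a Gaussian using (6), and resample the second. This produces $G'$, determined by $G_k$, $\mathcal F_{t,k}$, and fresh randomness, such that
$$\operatorname{law}(G'\mid\mathcal G)=\Gamma,\qquad\mathbb E\|G_k-G'\|^2=O(1).$$

With $N=J(m_t)-J(m_{t,k})$, write
$$g_{t+1}-g_t=N^\top G'+N^\top(G_k-G')+\big(\nabla H_{G_k}(m_{t,k})-\nabla H_{G_k}(m_{t-1})\big).$$

*Third term.* By (7), its second moment is at most $cr_{t,k}+o(1)$.

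*Second term.* Put $A=G_k-G'$ and $u=m_t-m_{t,k}$. Let $A^{(p)}\times_ju$ denote contraction with $u$ in position $j$. Changing the tensor factors from $m_{t,k}$ to $m_t$ one at a time gives
$$\|N^\top A\|\le c\sum_{p,j}\|A^{(p)}\times_ju\|.$$
Given $(\mathcal F_{t,k},G_k,G')$, the second-moment matrix of $u$ is $\Sigma=\mathbb E[uu^\top|\mathcal F_{t,k},G_k]$. By (13), Lemma 2 applies with $\mathcal A=\mathcal F_{t,k}$, $\mathcal B=\mathcal F_t$, and $V=G_k$. Thus $\mathbb E\|\Sigma\|=o(1)$, and Cauchy–Schwarz gives
$$\mathbb E\|N^\top A\|\le c\,\mathbb E\big[\|\Sigma\|^{1/2}\|A\|\big]=o(1).$$
Since $\|N^\top A\|\le2L(G_k)+2L(G')$, (7) upgrades this to convergence in $L^2$.

*First term.* By data processing and (13),
$$\mathbb E D\big(\operatorname{law}(G'|\mathcal H_t)\,\|\,\Gamma\big)=I(G';Y_{t,-k}\mid\mathcal G)\le I(G_k;Y_{t,-k}\mid\mathcal F_{t,k})=o(M).$$
The matrix $N$ is $\mathcal H_t$-measurable and has bounded operator norm. By (6), the conditional law of $N^\top G'$ has expected squared $W_2$ distance $o(1)$ from $\mathcal N(0,N^\top N/M)$.

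By (1), $N^\top N$ equals $\delta I$ plus a bounded matrix of rank at most two, where
$$\delta=\xi'(\|m_t\|^2)-2\xi'(\langle m_t,m_{t,k}\rangle)+\xi'(\|m_{t,k}\|^2)\ge0 .$$
The rank-two part contributes $O(1/M)$ to the squared distance. Finally, (17) gives
$$\mathbb E\big(\sqrt\delta-\sqrt{d_{t+1}}\big)^2\le\mathbb E|\delta-d_{t+1}|\le cr_{t,k}+o(1).$$
The triangle inequality now proves (20). ∎

#### Step 5: The capacity constraint

By Lemma 3(a), $\hat g_t=\mathbb E[\tilde g_t|\mathcal F_t]$ is a martingale starting from $\hat g_0=0$. Put $e_{t,k}=\mathbb E\|\hat g_t-\hat g_{t-1}\|^2$.

With $\mathsf h$ denoting differential entropy, define the entropy power
$$\mathsf N(X|\mathcal A)=\frac M{2\pi e}\exp\Big(\frac2M\mathsf h(X|\mathcal A)\Big),$$
taken to be zero when $X=0$. It is at most $\mathbb E\|X-\mathbb E[X|\mathcal A]\|^2$. The conditional entropy power inequality, Lemma 3(a),(b), and (14) give
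$$\mathsf N(\tilde g_t|\mathcal F_{t-1})\ge\mathsf N(\tilde g_{t-1}|\mathcal F_{t-1})+d_t,$$
$$\mathsf N(\tilde g_t|\mathcal F_t)\ge(1-\alpha_{t,k}-o(1))\,\mathsf N(\tilde g_t|\mathcal F_{t-1}).$$
By induction, $\mathsf N(\tilde g_t|\mathcal F_t)\ge\xi'(q_{t-1})-B_{t,k}-o(1)$, where $B_{t,k}$ is given by (3) with $a=\alpha$. Since $\mathbb E\|\tilde g_t\|^2=\xi'(q_{t-1})$,
$$\sum_{s\le t}e_{s,k}=\mathbb E\|\hat g_t\|^2\le B_{t,k}+o(1). \tag{21}$$

We also have $\mathbb E\langle\tilde g_t,v_{t,k}\rangle=\mathbb E\langle\hat g_t-\hat g_{t-1},v_{t,k}\rangle$. Combine this with (19), Lemma 3(c), and $(\sum_t\sqrt{r_{t,k}})^2\le T\sum_tr_{t,k}$ to obtain
$$|\mathbb E H_{G_k}(w)|\le\sum_t\sqrt{e_{t,k}r_{t,k}}+cT\sum_tr_{t,k}+o(1).$$
Multiply by $\nu_k$ and sum over $k$. With $A_t=\sum_k\nu_k^2\sum_{s\le t}e_{s,k}$, Cauchy–Schwarz and (18) give
$$-\mathbb E F(w)\le\sum_t\sqrt{(q_t-q_{t-1})(A_t-A_{t-1})}+cT\nu_{\max}+o(1). \tag{22}$$
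By (21), $A_t\le B_t+o(1)$.

#### Step 6: Delaying information does not help

**Lemma 4.** *Let $q$ be a schedule, and let $0=A_0\le\dots\le A_T$ satisfy $A_t\le B_t(q,a)$. Then*
$$\sum_t\sqrt{(q_t-q_{t-1})(A_t-A_{t-1})}\le E_T(a).$$

*Proof:* Join the points $(q_t,A_t)$ by segments, and continue vertically upward from the last point. Put $q_0'=q_0$. Given $q_0',\dots,q_{t-1}'$, let $q_t'$ be the largest abscissa on this curve at height $B_t(q',a)$.

The function $B_t$ is nondecreasing in each schedule entry, and it is nondecreasing in $t$ along a schedule. By induction, $q'$ is a schedule with $q_t'\ge q_t$ and $B_t(q',a)\ge A_t$. The points $(q_t',B_t(q',a))$ thus lie in order on the curve and reach at least $(q_T,A_T)$.

Assign length $\sqrt{xy}$ to a segment with increments $(x,y)$. This function is homogeneous and superadditive, so each chord is at least as long as its arc. Hence $S(q',a)$ is at least the original sum. ∎

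Pass to a subsequence attaining $\liminf\mathbb E_{\mathsf P}F(w)$ along which all $q_t$ and $A_t$ converge. Lemma 4, (22), and $\mathbb E_{\mathsf Q}F(w)\le\mathbb E_{\mathsf P}F(w)+1/M$ prove Theorem 1. ∎

### C. Proof of Corollary 1

The quantity $\mathbb E\tanh^2(s+\sqrt sZ)$ is the variance explained by the posterior mean of a uniform sign. It is at least the linearly explained variance $s/(1+s)$. Since $C\le\frac12\ln(1+s)$, we get $a^{\rm sign}\ge\frac2\pi\alpha$.

By (3), $B_t$ is nondecreasing in the efficiencies, and
$$B_{t,k}=\sum_{j\le t}a_{j,k}\,\xi'(q_{j-1})\prod_{j<i\le t}(1-a_{i,k}).$$
Hence $B_t(q,a^{\rm sign})\ge B_t(q,\frac2\pi\alpha)\ge\frac2\pi B_t(q,\alpha)$. Apply Lemma 4 with $q$ optimal for $\alpha$ and $A_t=\frac2\pi B_t(q,\alpha)$. ∎

### D. Proof of Theorem 2

Here asymptotic notation refers to $T\to\infty$. We may take $q_T=1$. Extend the schedule by $q_t=0$ for $t<0$ and $q_t=1$ for $t>T$. Put $b_t=\xi'(q_t)$ and
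$$\eta_j=\sum_k\nu_k^2a_k(1-a_k)^{j-1}\qquad(j\ge1).$$
This is a probability distribution with mean $\tau$ and geometric tails, and $B=\eta*b$. The extension adds only zero terms to $S$.

**The limit.** Let $\lambda=\sqrt{\xi''}$, and define the nonincreasing function $\chi$ by $\chi(\xi'(q))=1/\lambda(q)$. Integrate along the polygon through the points $(q_t,B_t)$. Since $E_\infty=\int\lambda(q)\,dq=\int\chi(B)\,dB$, expanding the square gives
$$2(E_\infty-S)=\underbrace{\int\big[\chi(B)-\chi(\xi'(q))\big]dB}_{I_1}+\underbrace{\int\Big(\sqrt{\lambda(q)\,dq}-\sqrt{dB/\lambda(q)}\Big)^2}_{I_2}. \tag{23}$$
On segment $t$, we have $B\le B_t\le b_{t-1}\le\xi'(q)$. Both integrals are therefore nonnegative, and $E_T\le E_\infty$.

For $q_t=t/T$, the quantity $T(B_t-B_{t-1})$ is bounded and tends to $\xi''(y)$ when $t/T\to y\in(0,1)$. Hence $S\to E_\infty$.

**A quadratic approximation.** Assume $\gamma_2,\gamma_3>0$. Then $\omega=-\chi'$ is smooth and positive on $[0,\xi'(1)]$, with $\omega(\xi'(q))=\xi'''(q)/(2\xi''(q)^{5/2})$. Define
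$$\Theta(b)=\int_0^b\sqrt\omega,\qquad\Theta_1=\Theta(\xi'(1))=\frac1{\sqrt2}\int_0^1\frac{\xi'''(q)^{1/2}}{\xi''(q)^{1/4}}\,dq.$$
Let $\delta_t=b_t-b_{t-1}$ and $\theta_t=\Theta(b_t)-\Theta(b_{t-1})$. Let $\bar\eta_i=\sum_{j>i}\eta_j$ for $i\ge0$, and $\bar\eta_i=0$ for $i<0$. Put $\kappa_i=(\bar\eta_i+\bar\eta_{i-1})/2$, so that $\sum_i\kappa_i=\tau$.

We have $B_t-B_{t-1}=(\eta*\delta)_t$ and $b-B=\bar\eta*\delta$. On segment $t$, the mean of $\xi'(q)-B$ is $(\kappa*\delta)_t+O(\delta_t^2)$. Both $\xi'(q)$ and $B$ lie within $2(\kappa*\delta)_t$ of $b_t$. The contribution of this segment to $I_1$ is thus
$$\omega(b_t)(\eta*\delta)_t(\kappa*\delta)_t+O\big((\eta*\delta)_t(\kappa*\delta)_t^2\big).$$
Also, $\sqrt{\omega(b_t)}\,\delta_{t-i}=\theta_{t-i}+O(\delta_{t-i}(\delta_{t-i}+\dots+\delta_t))$. Hölder's inequality and the geometric tails give, uniformly over schedules,
$$I_1=\mathcal Q(\theta)+O\Big(\sum_t\delta_t^3\Big),\qquad\mathcal Q(\theta)=\sum_t(\eta*\theta)_t(\kappa*\theta)_t. \tag{24}$$

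**Upper bound on the gap.** Choose a smooth function $x$ on $\mathbb R$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $x'>0$ on $(0,1)$. Define the schedule by $\Theta(b_t)=\Theta_1x(t/T)$. By (24),
$$TI_1\to\tau\Theta_1^2\int_0^1x'(y)^2\,dy.$$

On segment $t$, both $\lambda(q)(q_t-q_{t-1})$ and $(B_t-B_{t-1})/\lambda(q)$ equal $\psi(t/T)/T+O(T^{-2})$, for a continuous function $\psi$ that is positive on $(0,1)$. Each segment therefore contributes $O(T^{-2})$ to $I_2$. The contribution is $O(T^{-3})$ when $t/T$ lies in a fixed compact subset of $(0,1)$. The segments after $T$ contribute $O(b_T-B_T)=O(T^{-2})$ in total. Hence $I_2=o(1/T)$.

The integral $\int x'^2$ can be made arbitrarily close to $1$, so
$$\limsup_{T\to\infty}T(E_\infty-E_T)\le\tau\Theta_1^2/2. \tag{25}$$

**Lower bound on the gap.** For an optimal schedule, (23) and (25) give $I_1=O(1/T)$. Segment $t+1$ contributes at least
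$$\tfrac12(\min\omega)(B_{t+1}-B_t)^2\ge\tfrac12(\min\omega)\eta_1^2\delta_t^2$$
to $I_1$. Thus $\sum_t\delta_t^2=O(1/T)$, and the error in (24) is $O(T^{-3/2})$.

The form $\mathcal Q$ is translation invariant, and its kernel has geometric tails and sum $\tau$. Let $z=e^{i\varphi}$ and $\hat\eta(z)=\sum_j\eta_jz^j$. Then $\hat\kappa=(1+z)(1-\hat\eta)/(2(1-z))$, so the symbol of $\mathcal Q$ is
$$\operatorname{Re}\big(\overline{\hat\eta}\,\hat\kappa\big)=\frac12\cot\frac\varphi2\,\sum_k\frac{\nu_k^2a_k\sin\varphi}{|1-(1-a_k)z|^2}\ge0 .$$
Hence $\mathcal Q$ is positive semidefinite.

The sequence $\theta$ is nonnegative, is supported on $[0,T]$, and has sum $\Theta_1$. Apply Cauchy–Schwarz for $\mathcal Q$ to $\theta$ and the indicator of $[-\sqrt T,T+\sqrt T]$. This gives
$$\mathcal Q(\theta)\ge\frac{\big((\tau+o(1))\Theta_1\big)^2}{(\tau+o(1))T}=\frac{(\tau+o(1))\Theta_1^2}{T}.$$
Together with (23)–(25), this proves (5). ∎
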